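\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\renewcommand{\phi}{\varphi}
\newcommand{\Dia}{\Diamond}
\newcommand{\II}[1]{[\![#1]\!]}
\newcommand{\kfv}{\mathcal{K}45}
\newcommand{\kdfv}{\mathcal{KD}45}
\newcommand{\md}{{\Box\Diamond}}
\newcommand{\nn}[1]{{\sim}#1}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\title{True Lies by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula is a believable true lie if announcing it makes it true whenever it is false but considered possible. For a single agent with consistent, introspective beliefs ($\kdfv$), {\AA}gotnes, van Ditmarsch and Wang proved that the believable true lies are the formulas not equivalent to a disjunctive lying form. We give a short, self-contained proof of this theorem, with the definitions unchanged. One substitution removes the announcement, and what remains is the fact that a disjunction of conjunctions is false exactly when every disjunct has a false conjunct. The substitution also gives syntactic tests for true lies, impossible lies, successful formulas and self-refuting formulas, for a single agent on $\kdfv$ and on $\kfv$.
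\end{abstract}

\section{Introduction}

\begin{quote}
\emph{Ada works in a room without windows and has no opinion about the weather. The day is dry. A colleague whom she trusts tells her: ``It is raining, or at any rate you believe that it is.'' Both alternatives are false. Ada can see for herself that the second is false, so she accepts the first. Now the second is true.}
\end{quote}

The colleague has announced $p\vee\Box p$, the basic example of a \emph{believable true lie} in \citet{ADW}. These are the formulas $\phi$ for which $(\neg\phi\wedge\Dia\phi)\to[\phi]\phi$ is valid on $\kdfv$, where $[\phi]$ is the believed announcement of \citet{GG}. The main theorem of {\AA}gotnes, van Ditmarsch and Wang (Proposition~11 in the arXiv version) describes the single-agent believable true lies syntactically. It attaches test formulas $\chi$ to a disjunctive normal form $\phi$, and calls $\phi$ a \emph{disjunctive lying form} if one of them passes a syntactic check called clarity. Up to equivalence, these forms are the formulas that fail to be believable true lies.

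The original proof adapts the analysis of successful formulas by \citet{HI}. It treats the two directions separately. Each direction twice follows an accessible state through the update, once for the diamonds of a disjunct and once for its boxes. We know of no later proof. Recent work by \citet{Ya,Yc} on true lies concerns their behaviour under iterated announcement.

Our proof rests on the observation that the test formulas are substitution instances. Two of their conjuncts use the modality only in one fixed pattern, which we write $\Dia_S\gamma$. A third conjunct makes $\Dia_S$ before the announcement mean what $\Dia$ means after it. Once we put $\Dia$ for $\Dia_S$, the two conjuncts just say that each disjunct of $\phi$ has a false conjunct. This gives the identity
\[
(\neg\phi\wedge\Dia\phi\wedge[\phi]\neg\phi)\ \leftrightarrow\ \bigvee\chi ,
\]
where the disjunction is over all test formulas. Both directions of the theorem can be read off from it.

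The ingredients are known. That $S$ records which states stay accessible is part of the informal explanation in \citet{ADW}. The closest formal statement we know is the expansion of $\Box\phi$ over sets $S$ of disjuncts in \citet[Lemma~4]{Yb}, used there to study unbelievable formulas. Our equivalence (\ref{eq.sub}) combines this kind of case distinction with the reduction law for belief of \citet{GG}. Our contribution is the identity above and its proof by substitution.

Section~\ref{sec.logic} presents the logic. It also proves the standard facts on normal forms and clarity, which the original proof takes from the literature. Section~\ref{sec.char} states and proves the characterization. Section~\ref{sec.cases} applies the substitution to the other types of announcement.

\section{Believed announcements for a single agent}\label{sec.logic}

\subsection{Language, structures and semantics}

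\begin{definition}[Language]
With $p$ ranging over a countable set of variables, formulas are given by
\[ \phi ::= p \mid \neg\phi \mid (\phi\wedge\phi) \mid \Dia\phi \mid [\phi]\phi . \]
\end{definition}
The other connectives are abbreviations, and $\Box$ is $\neg\Dia\neg$. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

\begin{definition}[Structures and semantics]
A \emph{model} $M=(W,R,V)$ has a non-empty set $W$ of states, a relation $R\subseteq W\times W$ and a valuation $V$. Variables, Boolean connectives and $\Dia$ have their usual Kripke semantics, and $\II{\phi}$ is the set of states of $M$ where $\phi$ is true. Further,
\[ M,s\models[\phi]\psi \quad\text{iff}\quad M|\phi,s\models\psi, \qquad\text{where } M|\phi=(W,\ R\cap(W\times\II{\phi}),\ V). \]
The class $\kfv$ consists of the transitive and euclidean models, and $\kdfv$ of those that are also serial.
\end{definition}
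Unless we say otherwise, `valid', `satisfiable' and `equivalent' refer to $\kdfv$.

\begin{definition}[Believable true lie]
A formula $\phi$ is a \emph{believable true lie} iff $(\neg\phi\wedge\Dia\phi)\to[\phi]\phi$ is valid, that is, iff $\neg\phi\wedge\Dia\phi\wedge[\phi]\neg\phi$ is unsatisfiable.
\end{definition}

Call a model \emph{flat} if $R=W\times X$ for some $X\subseteq W$. A flat model is in $\kfv$, and it is in $\kdfv$ iff $X\neq\emptyset$. It is well known that flat models suffice \citep[see, e.g.,][]{P}. Indeed, let $X$ be the set of successors of a state $s$ in a $\kfv$ model. By transitivity and euclidicity, every state in $X$ also has $X$ as its set of successors. So the submodel generated by $s$ is flat, with domain $\{s\}\cup X$, and passing to it preserves truth by the usual induction. In a flat model:
\begin{itemize}
\item[(F1)] A formula $\Dia\psi$ or $\Box\psi$ has the same value at all states.
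\item[(F2)] The update $M|\phi$ is flat, with $X\cap\II{\phi}$ in place of $X$. It is in $\kdfv$ iff $\Dia\phi$ holds in $M$.
\end{itemize}
It follows that \emph{being a believable true lie is invariant under equivalence}. For if $\phi$ and $\psi$ are equivalent and $\Dia\phi$ holds in a flat model $M$, then $M|\phi=M|\psi$, and $\phi$ and $\psi$ agree on this model too, since it is in $\kdfv$.

\subsection{Normal forms and clarity}

The following definitions are those used by \citet{ADW}, who take them from \citet{HI}.

\begin{definition}[Disjunctive normal form, clarity]
A \emph{disjunctive normal form} (DNF) is a disjunction of formulas
\[ \delta=\alpha\wedge\Box\beta_1\wedge\dots\wedge\Box\beta_n\wedge\Dia\gamma_1\wedge\dots\wedge\Dia\gamma_m , \]
with $\alpha$ and the $\gamma_k$ conjunctions of literals and the $\beta_i$ disjunctions of literals. A set of literals is \emph{open} if it contains no complementary pair. The disjunct $\delta$ is \emph{clear} iff
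\begin{itemize}
\item[(i)] the literals of $\alpha$ form an open set;
\item[(ii)] one can pick a literal from each $\beta_i$ so as to obtain an open set;
\item[(iii)] for each $k$, one can pick a literal from each $\beta_i$ so as to obtain, together with the literals of $\gamma_k$, an open set.
\end{itemize}
A DNF is clear iff it has a clear disjunct.
\end{definition}
We write $\delta^\alpha$ for $\alpha$ and $\delta^\md$ for the rest of $\delta$. For a disjunction of literals $\beta$, the conjunction of the complementary literals is $\nn{\beta}$. Thus $\Dia\nn{\beta}$ expresses $\neg\Box\beta$.

Part (a) of the next lemma is standard, and part (b) is Lemma~3.6 of \citet{HI}. We give the usual arguments \citep[cf.][Lemmas~5 and~9]{Yb}.

\begin{lemma}\label{lem.nf}
(a) Every formula is equivalent to a DNF, even on $\kfv$. (b) A DNF is satisfiable iff it is clear.
\end{lemma}

\begin{proof}
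(a) We use induction on formulas, over flat models. By propositional logic, the DNFs express exactly the Boolean combinations of variables and formulas $\Dia\gamma$, with $\gamma$ a conjunction of literals. This covers variables and Boolean connectives. By (F1), $\Dia\bigvee\delta$ is equivalent to $\bigvee(\delta^\md\wedge\Dia\delta^\alpha)$. In $[\phi]\psi$ we may, by (F2), take $\psi$ to be such a Boolean combination. Dropping $[\phi]$ and replacing each $\Dia\gamma$ by $\Dia(\phi\wedge\gamma)$ reduces this case to the previous ones.

(b) Consider one disjunct $\delta$, and put $B=\beta_1\wedge\dots\wedge\beta_n$. Conditions (i)--(iii) say that each of $\alpha,\ B,\ B\wedge\gamma_1,\dots,B\wedge\gamma_m$ has a satisfying assignment. This is necessary for $\delta$ to hold in a serial model. Conversely, take one state for each of these $m+2$ assignments, and let $X$ consist of all states but the first. In this flat model $\delta$ holds at the first state.
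\end{proof}

\section{Characterization of believable true lies}\label{sec.char}

Let $\phi$ be a DNF and $D$ its set of disjuncts. For $S\subseteq D$ and a conjunction of literals $\gamma$, abbreviate
\[ \Dia_S\gamma \ :=\ \bigvee_{\sigma\in S}\Dia(\sigma^\alpha\wedge\gamma). \]
When this abbreviation is written out, the following is the definition of \citet{ADW}.

\begin{definition}[Disjunctive lying form]\label{def.dlf}
A \emph{choice} for $\phi$ consists of sets $S,T\subseteq D$, which may be empty, and a conjunct $\Box\beta_\theta$ of each $\theta\in T$. Given a choice, put
\begin{align*}
t(\theta)&=\theta^\alpha\wedge\bigwedge_{\Dia\gamma\text{ in }\theta}\Dia_S\gamma, &
\chi_1&=\bigwedge_{\theta\in T}t(\theta)\wedge\bigwedge_{\theta\in D\setminus T}\neg t(\theta),\\
\chi_2&=\bigwedge_{\sigma\in S}\sigma^\md\wedge\bigwedge_{\sigma\in D\setminus S}\neg\sigma^\md, &
\chi_3&=\bigwedge_{\theta\in T}\Dia_S\nn{\beta_\theta},
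\end{align*}
and $\chi=\neg\phi\wedge\Dia\phi\wedge\chi_1\wedge\chi_2\wedge\chi_3$. Then $\phi$ is a \emph{disjunctive lying form} iff, for some choice, every DNF equivalent to $\chi$ is clear.
\end{definition}

\begin{proposition}[Characterization; \citealp{ADW}]\label{prop.char}
For a single agent, on $\kdfv$:
\begin{itemize}
\item[(a)] A DNF is a disjunctive lying form iff it is not a believable true lie.
\item[(b)] The believable true lies are exactly the formulas equivalent to no disjunctive lying form.
\end{itemize}
\end{proposition}

To see the idea, erase the subscript from each $\Dia_S$ in Definition~\ref{def.dlf}. Then $t(\theta)$ is $\theta$ without its boxes, and $\chi_3$ denies one box of each $\theta\in T$. So $\chi_1\wedge\chi_3$ lists a reason why each disjunct is false. The subscript moves this list from the updated model back to the original one.

For example, take Ada's $\phi=p\vee\Box p$. Where $\phi$ is false, $\chi_2$ forces $S=\{p\}$, so that $\Dia_S\gamma$ is $\Dia(p\wedge\gamma)$. The disjunct $\Box p$ can only fail after the update through $\Dia\neg p$. Before the update this reads $\Dia(p\wedge\neg p)$, which is impossible.

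\begin{lemma}[Substitution]\label{lem.sub}
Let $\phi$ be a DNF and $s$ a state of a flat model $M$. Then $M|\phi,s\models\neg\phi$ iff $M,s\models\chi_1\wedge\chi_2\wedge\chi_3$ for some choice.
\end{lemma}

\begin{proof}
Exactly one $S$ makes $\chi_2$ true at $s$, namely $S=\{\sigma\in D\mid M,s\models\sigma^\md\}$. Fix this $S$. By (F1), $\II{\phi}=\bigcup_{\sigma\in S}\II{\sigma^\alpha}$. Hence, for every conjunction of literals $\gamma$,
\begin{equation}\label{eq.sub}
M,s\models\Dia_S\gamma \quad\text{iff}\quad X\cap\II{\phi}\cap\II{\gamma}\neq\emptyset \quad\text{iff}\quad M|\phi,s\models\Dia\gamma .
\end{equation}
Literals keep their values in the update. So we may evaluate $\chi_1\wedge\chi_3$ at $(M|\phi,s)$, with $\Dia$ in place of $\Dia_S$. There $\chi_1$ says that $T$ is the set of disjuncts whose literals and diamonds are all true, and $\chi_3$ says that in each of these the box $\Box\beta_\theta$ is false. Such $T$ and $\beta_\theta$ exist iff every disjunct has a false conjunct, that is, iff $M|\phi,s\models\neg\phi$.
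\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.char}]
By Lemma~\ref{lem.sub}, for a DNF $\phi$ the formula $\neg\phi\wedge\Dia\phi\wedge[\phi]\neg\phi$ is equivalent to the disjunction of the $\chi$ over all choices. So $\phi$ fails to be a believable true lie iff some $\chi$ is satisfiable. By Lemma~\ref{lem.nf}, this means that $\phi$ is a disjunctive lying form, which proves (a). Part (b) follows, since every formula is equivalent to a DNF and being a believable true lie is invariant under equivalence.
\end{proof}

\section{The other cases of length two}\label{sec.cases}

Equivalence (\ref{eq.sub}) assumes neither that $\phi$ is false nor that it is believable, so it applies to other announcements as well. Write $\psi^1$ for $\psi$ and $\psi^0$ for $\neg\psi$. In the terminology of \citet{ADW}, $\phi$ is \emph{$ij$-valid} if $\phi^i\to[\phi]\phi^j$ is valid, and \emph{believable $ij$-valid} if $(\phi^i\wedge\Dia\phi)\to[\phi]\phi^j$ is valid. The cases $01$, $00$, $11$ and $10$ are the true lies, the impossible lies, the successful formulas and the self-refuting formulas. The last two were first characterized, in other terms, by \citet{HI}.

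For a DNF $\phi$ and $S\subseteq D$, obtain $\phi_S$ from $\phi$ by replacing each $\Dia\gamma$ by $\Dia_S\gamma$ and each $\Box\beta$ by $\neg\Dia_S\nn{\beta}$. Note that $\chi_2$ depends only on $S$.

\begin{proposition}\label{prop.cases}
Let $i,j\in\{0,1\}$. A single-agent DNF $\phi$ is $ij$-valid on $\kdfv$ iff there is no $S\subseteq D$ for which
\[ \phi^i\wedge\chi_2\wedge(\phi_S)^{1-j} \]
has a clear DNF. For believable $ij$-validity, add the conjunct $\Dia\phi$. Both statements hold on $\kfv$ if normal forms are taken on $\kfv$ and condition (ii) is dropped from clarity.
\end{proposition}

\begin{proof}
At a state of a flat model exactly one $S$ satisfies $\chi_2$. For that $S$, the formulas $\phi_S$ and $[\phi]\phi$ have the same value by (\ref{eq.sub}). So the disjunction of the displayed formulas is equivalent to $\neg(\phi^i\to[\phi]\phi^j)$, and Lemma~\ref{lem.nf} applies, with or without the conjunct $\Dia\phi$. On $\kfv$ the set $X$ may be empty, so we omit $B$ from the list of formulas in the proof of Lemma~\ref{lem.nf}(b).
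\end{proof}

In particular, the test for believable true lies can do without $T$ and the $\beta_\theta$. They serve only to split $\neg\phi_S$ into cases.

\section{Conclusions}

The characterization of single-agent believable true lies needs one fact about announcements, equivalence (\ref{eq.sub}). The four arguments about accessible states in the original proof correspond to its two directions, taken for $\gamma$ and for $\nn{\beta_\theta}$. Our argument depends on (F1), which fails when the modalities of several agents are mixed, and we make no claim about the multi-agent case.

\begin{thebibliography}{9}

\bibitem[{\AA}gotnes et~al.(2018)]{ADW}
T.~{\AA}gotnes, H.~van Ditmarsch and Y.~Wang.
True lies. \emph{Synthese} 195:4581--4615, 2018. arXiv:1606.08333.

\bibitem[Gerbrandy and Groeneveld(1997)]{GG}
J.~Gerbrandy and W.~Groeneveld.
Reasoning about information change. \emph{Journal of Logic, Language and Information} 6:147--169, 1997.

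\bibitem[Holliday and Icard(2010)]{HI}
W.~H. Holliday and T.~F. Icard, III.
Moorean phenomena in epistemic logic. In \emph{Advances in Modal Logic} 8, pages 178--199. College Publications, 2010.

\bibitem[Pietruszczak(2009)]{P}
A.~Pietruszczak.
Simplified Kripke style semantics for modal logics K45, KB4 and KD45. \emph{Bulletin of the Section of Logic} 38, 2009.

\bibitem[Yamada(2026a)]{Ya}
E.~Yamada.
Classification of $\sigma$-validity in iterated announcements. arXiv:2607.04685, 2026.

\bibitem[Yamada(2026b)]{Yc}
E.~Yamada.
Eventual and strong eventual notions in public announcements. arXiv:2609.24006, 2026.

\bibitem[Yamada(2026c)]{Yb}
E.~Yamada.
The sources of unknowability and self-refutation in epistemic and dynamic epistemic logic. arXiv:2609.21317, 2026.

\end{thebibliography}

\end{document}
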